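# Recall Capacity of Attention in Aitchison Geometry: Temperature, Precision and Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention probabilities shrink as the context grows, but their log ratios need not, and Aitchison distance has been proposed as a measure of what survives. We ask how much information about $L$ context tokens a Transformer can recover at a given Aitchison distance. The weights are arbitrary and the computation may be adaptive. We assume bounded values, Gaussian noise of size $\eta=L^{-\gamma}$ on head outputs, subpolynomial model size and distances, a mild bound on dynamic range, and $L^{1+o(1)}$ head evaluations. For $0<\gamma\le 1/2$, heads with key dimension $d$, value dimension $m$ and normalised Aitchison distances $\Delta_h$ recover at most

$$(1+o(1))\,L(d+m)\log(1/\eta)\sum_h\min\{1,\ d\Delta_h^2/\log^2L\}$$

nats. One layer attains this bound when $d\gg\log L$, $m\to\infty$ and enough evaluations are allowed. Under the same conditions we find the exact capacity for $1/2<\gamma<1$, which shows a transition at $\eta=L^{-1/2}$. For $d$ proportional to $\log L$ and an explicit range of $\gamma$, the quadratic law holds again, with threshold an explicit multiple of $\sqrt{\log L}$. For fixed $d$ and $\gamma<1/2$, subpolynomial distances leave the recall of $L$ random bits at chance level.

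## 1. Introduction

A Transformer can use a long context only through attention. If the logits stay bounded, the softmax spreads its mass over more and more tokens (Veličković et al., 2025). The usual remedy is an inverse temperature that grows with the context length $L$. Different models of the logits lead to different schedules, including $\log L$ (Chiang & Cholak, 2022; S. Chen et al., 2026), $\sqrt{\log L}$ (Giorlandino & Goldt, 2026) and powers of $L$ (Bruno et al., 2026).

Hilton-Jones et al. (2026) approach the problem through **Aitchison distance**, the spread of the log attention probabilities. For independent Gaussian queries and keys, they show that its normalised form does not vanish with $L$. They conclude that tokens stay distinguishable up to machine precision, and they use finite precision to motivate an $\Omega(\sqrt{\log L})$ bound on the scaling needed for a sharp row.

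These results describe the shape of one attention row at initialisation. A trained model can align queries with keys, store information in both keys and values, amplify weak signals, and combine many heads and layers. Two questions therefore remain: *1) How much of its context can a whole model recover at a given Aitchison distance? 2) How far can precision and depth replace temperature scaling?*

We answer them by computing a Shannon capacity, in the noisy, subpolynomial-size setting of Section 2. Our contributions are:

- We bound the information that any such Transformer recovers by a sum of one explicit term per head. For wide heads ($d\gg\log L$, growing value dimension, enough evaluations), a single layer attains the bound, including its leading constant, at every noise level $L^{-\gamma}$ with $0<\gamma<1$ (Theorem 3.1).
- For these heads, we find a transition at noise $L^{-1/2}$. At coarser precision, the readable fraction of a key–value cache is $\min\{1,d\Delta^2/\log^2L\}$, whatever the precision. At finer precision, diffuse attention does better.
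- We obtain the exact capacity when $d$ is proportional to $\log L$, for a range of precisions (Theorem 4.1). For fixed $d$ and $\gamma<1/2$, we show that subpolynomial distances give sublinear capacity (Corollary 4.2).

### Related Work

**Temperature Scaling** Besides the works above, Hayase & Karakida (2026) obtain the critical temperature of a row from its score gaps. Hahn (2020) and Veličković et al. (2025) treat deep models, with bounds that depend on the magnitudes of weights or activations. Our bounds allow arbitrary computation between heads.

**Cache Compression** Discrepancy gives small coresets for kernel sums and for attention (Karnin & Liberty, 2019; Kochetkova et al., 2025). For centred unit keys and queries of norm $\beta$, Liberty et al. (2026) and Cohen (2026) nearly determine the coreset size at error $\eta$, which is about $\sqrt d\,e^\beta/\eta$. J. Y. Chen et al. (2026) combine discrepancy with polynomial approximation, and use side information in their lower bounds. We use these ideas too. Haverbeck et al. (2026) study compression under a query distribution, and Sui et al. (2026) give rank bounds invariant under changes of query–key coordinates. Deducing a failure of recall from a small state is standard for recurrent models (Jelassi et al., 2024).

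## 2. Aitchison Geometry for Recall

**Aitchison Distance** Let $k_1,\dots,k_L\in\mathbb R^d$ be keys with empirical mean $\mu$ and covariance $\Sigma$. We absorb the inverse temperature and the factor $d^{-1/2}$ into the query, so that $p_j\propto e^{q\cdot k_j}$. The normalised Aitchison distance from $\mathbf p$ to the uniform vector $\mathbf u$ satisfies

$$\bar d_A(\mathbf p,\mathbf u)^2=\operatorname{Var}_j(\log p_j)=q^\top\Sigma q .$$

Multiplying the logits by $T$ multiplies this distance by $T$.

Among queries with distance at most $\Delta$, the largest centred logit of token $j$ is $\beta_j=\Delta\|\Sigma^{-1/2}(k_j-\mu)\|$, with the inverse taken on the range of $\Sigma$. We call $\beta_j$ the **reach** of the token. Taking a trace gives

$$\frac1L\sum_j\beta_j^2\le d\Delta^2. \tag{1}$$

Aitchison distance is thus a budget that a head may divide unevenly among its tokens.

**Reading the Context** Let $X$ be a random context. The model has $H$ heads, counted over all layers. Each head has a cache of $L$ pairs $(k_j,v_j)\in\mathbb R^d\times\mathbb R^m$ with $\|v_j\|\le1$. The caches are arbitrary functions of $X$.

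Let $U$ contain the questions and any randomness of the model. It may be correlated with $X$. The model makes $N$ **reads**. At read $t$ it chooses a head, a query $q$, a number $z\ge0$ and a vector $v_0$ with $\|v_0\|\le1$, all as functions of $U,Y_1,\dots,Y_{t-1}$. It receives

$$Y_t=y_t+\eta g_t,\qquad y_t=\frac{zv_0+\sum_je^{q\cdot k_j}v_j}{z+\sum_je^{q\cdot k_j}}, \tag{2}$$

where $g_t$ is a fresh standard Gaussian vector. The pair $(z,v_0)$ represents the question and generated tokens that share the softmax. The distance of the read is that of its attention over the $L$ context tokens.

This model includes residual connections, feed-forward blocks, rotary embeddings and chains of thought. It places no restriction on the attention used to build the caches.

**Recall Capacity** Given $\Delta_1,\dots,\Delta_H$, define

$$\mathsf C=\sup I(X;Y_1,\dots,Y_N\mid U).$$

The supremum is over all laws of $(X,U)$ and all models in which every read of head $h$ has distance at most $\Delta_h$. Logarithms are natural.

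**Assumption 2.1.** *As $L\to\infty$:*

1. *$\eta=L^{-\gamma+o(1)}$ for a fixed $\gamma\in[0,1)$.*
2. *$d,m,H,N/L\le L^{o(1)}$, and $L^{-o(1)}\le\Delta_h\le L^{o(1)}$ uniformly in $h$.*
3. *All queries and keys have norm at most $e^{\sqrt L}$.*

A cache stored to precision $\eta$ holds about $L(d+m)\log(1/\eta)$ nats. We call the ratio of a head's capacity to this number its **readable fraction**.

## 3. Analysis of Recall Capacity

For $0<\gamma\le1/2$, put $\Psi_\gamma(x)=\gamma\min\{1,x^2\}$. For $1/2<\gamma<1$, put

$$\Psi_\gamma(x)=\begin{cases}\dfrac{x^2}{4(1-\gamma)},&0\le x\le2(1-\gamma),\\[2mm] x-(1-\gamma),&2(1-\gamma)\le x\le1,\\ \gamma,&x\ge1.\end{cases}$$

**Theorem 3.1.** *(**Capacity of Wide Heads**) Under Assumption 2.1 with $\gamma>0$,*

$$\mathsf C\le(1+o(1))\,L(d+m)\log L\,\sum_{h=1}^H\Psi_\gamma\!\left(\frac{\Delta_h\sqrt d}{\log L}\right). \tag{3}$$

*If also $d/\log L\to\infty$, $m\to\infty$ and $N\ge HL(1+d/m)$, then equality holds. It is attained by one layer with fixed queries, in which each key and value depends only on its own token and position.*

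*Proof Sketch:* A token of reach $x\log L$ receives probability at most $\min\{1,L^{x-1}\}$. This suggests that each of its $d+m$ coordinates can convey $(\gamma-(1-x)_+)_+\log L$ nats. The function $\Psi_\gamma$ is the best average of this rate under the budget (1).

For the upper bound, we quantise each token at that rate. The quantisation errors can add coherently to far more than $\eta$, so we correct them with a coreset of the *residuals*, whose size is negligible. Given this description, all the reads together reveal almost nothing more.

For the lower bound, we group tokens into blocks whose keys and values can both be read. Interference between blocks can exceed the signal, but we show that it destroys a negligible amount of information. The full proofs are in Appendix A.

**The Role of Precision** For $0<\gamma\le1/2$, the readable fraction of a wide head is asymptotically

$$\min\{1,\ d\Delta^2/\log^2L\}.$$

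More precision yields more digits of each readable token, but leaves this fraction unchanged. The optimal construction spends its budget on a subset of the tokens and attends to them with probability $L^{-o(1)}$.

For $\gamma>1/2$, the readable fraction at small $\Delta$ is larger by the factor $1/(4\gamma(1-\gamma))$. The optimal construction then has only polynomially small attention probabilities. For every $\gamma\in(0,1)$, reading the whole cache requires $\Delta\ge(1-o(1))\log L/\sqrt d$.

**A Bound for Every Head Dimension** The upper bound is a case of a more general inequality. Define

$$F_d(\beta)=\min_{0\le s<1}\Big\{\beta(1-s)-\frac d2\log(1-s^2)\Big\},$$

$$G(\beta)=\max\Big\{0,\ \log L-\beta,\ \tfrac12\big(\log L-F_d(\beta)\big)\Big\}.$$

The exponent $F_d$ also governs retrieval of random spherical patterns in dense associative memories (Lucibello & Mézard, 2024).

**Proposition 3.2.** *(**Information Bound**) Suppose Assumption 2.1 holds and fix $\gamma'>\gamma$. Let $\varphi$, which may depend on $L$, be concave and non-decreasing with*

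$$\varphi(\beta^2)\ge(\gamma'\log L-G(\beta))_+\qquad(\beta\ge0).$$

*For any model, let $N_{\rm ex}$ count the reads whose distance exceeds the $\Delta_h$ of their head. There is $c=c(\gamma,\gamma')>0$ such that, for large $L$,*

$$I(X;Y_1,\dots,Y_N\mid U)\le L(d+m)\sum_h\varphi\big(d(\Delta_h+2/L)^2\big)+L^{1-c}+\frac m2\log(1+\eta^{-2})\,\mathbb E N_{\rm ex}.$$

## 4. Informational View of Temperature Scaling

When $\log L$ is comparable with $d$, the keys can no longer be nearly orthogonal. The quadratic law persists, with a larger threshold.

**Theorem 4.1.** *(**Capacity at Logarithmic Head Dimension**) Suppose Assumption 2.1 holds, $d/\log L\to\alpha\in(0,\infty)$, $m\to\infty$ and $N\ge HL(1+d/m)$. Define $s\in(0,1)$ and $\Delta_*$ by*

$$\frac s{1+s}-\frac12\log(1-s^2)=\frac1\alpha,\qquad \Delta_*=\frac{s}{1-s^2}\sqrt{\alpha\log L}.$$

*If $0<\gamma<\alpha s/(4(1+s))$, then*

$$\mathsf C=(1+o(1))\,L(d+m)\log(1/\eta)\sum_h\min\{1,\Delta_h^2/\Delta_*^2\}.$$

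**Corollary 4.2.** *(**Fixed Head Dimension**) Under Assumption 2.1 with $d$ fixed and $\gamma<1/2$, there is $c>0$ such that $\mathsf C\le L^{1-c}$ for large $L$.*

If the unscaled logits have unit variance, the distance equals the inverse temperature. Under their respective hypotheses, the three results then give the following scales.

| Head dimension | Inverse temperature for reading the whole cache |
|---|---|
| $d\gg\log L$ | $\log L/\sqrt d$ |
| $d\sim\alpha\log L$ | $\frac{s\sqrt\alpha}{1-s^2}\sqrt{\log L}$ |
| $d$ fixed | no $L^{o(1)}$ schedule suffices |

**Comparison with Earlier Works** In the Gaussian model of Hilton-Jones et al. (2026), the distance remains of constant order. For $0<\gamma<1$, growing $m$ and enough reads, Theorem 3.1 shows that a constant distance permits a non-vanishing readable fraction exactly when $d=\Omega(\log^2L)$. The threshold for wide heads lies below their $\sqrt{\log L}$ bound because our queries may align with the keys.

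The coreset bounds of Liberty et al. (2026) and Cohen (2026) depend on the largest reach $\beta$. Aitchison distance allows that reach to be of order $\Delta\sqrt L$. Those bounds also give no compression once $e^\beta/\eta\ge L$, and tokens in that range supply the leading term of the capacity. Theorem 3.1 determines their contribution with its constant.

## 5. Aitchison Distance as a Measure of Recall

The information bounds limit accuracy on recall tasks.

**Corollary 5.1.** *(**Recall Accuracy**) Suppose the context contains $n$ independent uniform $B$-bit items, jointly independent of $U$. If a model recovers them with mean accuracy $\mathrm{acc}$, then*

$$n(B\cdot\mathrm{acc}-1)\log2\le I(X;Y_1,\dots,Y_N\mid U).$$

*Under the hypotheses of Corollary 4.2, a model that respects the distances $\Delta_h$ recovers $L$ such one-bit items with accuracy at most $1/2+L^{-c'}$, for some $c'>0$ and all large $L$.*

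The distances in these bounds are the quantities that Hilton-Jones et al. (2026) propose to monitor. A uniform bound on them is not essential, since Proposition 3.2 charges each exceptional read separately. One may take $\Delta_h$ to be a quantile of the distances of head $h$, or bound $\mathbb EN_{\rm ex}$ from their means by Markov's inequality.

## 6. Discussion and Conclusion

In the regimes of Theorems 3.1 and 4.1, Aitchison distance and precision determine how much of a cache can be read. The contributions of the heads add, and arranging them in layers or querying them adaptively gives no first-order gain.

The results are asymptotic. Precision is modelled by additive noise relative to the largest value norm, which differs from floating-point rounding. The attaining contexts use large token alphabets, and their information is measured jointly over all reads. We do not show that training finds such heads.

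The exact capacity remains open for $d=o(\log L)$, and for logarithmic $d$ outside the precision range of Theorem 4.1.

## A. Theoretical Derivations

Section A.1 collects the tools. Section A.2 compresses one cache, and Section A.3 deduces the upper bounds. Sections A.4 and A.5 prove the lower bounds.

Throughout, $\varepsilon$ is fixed before $L\to\infty$. All $o(1)$ terms are uniform over heads, caches and queries. We write $\operatorname{Ent}$ for Shannon entropy and measure description lengths in nats.

### A.1. Thinning, Feature Maps and Total Sensitivity

We use the following theorem of Bansal et al. (2018). There is an absolute constant $C_0$ such that any finitely many vectors $w_j$ of Euclidean norm at most one admit random signs $\sigma_j$ with

$$\mathbb E\exp\Big\langle f,\sum_j\sigma_jw_j\Big\rangle\le e^{C_0\|f\|^2}\quad\text{for every }f.$$

The same holds in a Hilbert space, by restriction to the span of the vectors. The usual halving argument gives the next lemma.

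**Lemma A.1.** *(**Thinning**) Let $w_1,\dots,w_n$ have norm at most $\omega$, and let $r\ge0$ be an integer. There is a random set $J$ with $\mathbb E|J|=2^{-r}n$ such that $E_J=2^r\sum_{j\in J}w_j-\sum_jw_j$ satisfies*

$$\mathbb Ee^{\langle f,E_J\rangle}\le e^{C_04^r\omega^2\|f\|^2},\qquad \mathbb E\langle f,E_J\rangle^2\le2C_04^r\omega^2\|f\|^2 .$$

*Proof.* Start from $J_0=\{1,\dots,n\}$. Given $J_i$, draw signs from the theorem, multiply them by a common fair sign, and let $J_{i+1}$ be the indices with sign $+1$. Each index survives with probability $1/2$, and

$$2^{i+1}\sum_{J_{i+1}}w_j-2^i\sum_{J_i}w_j=2^i\sum_{J_i}\sigma_jw_j.$$

Take $J=J_r$ and multiply the conditional exponential bounds. The second moment bound follows by expanding at $f=0$. ∎

**Feature Maps** Let $P$ be the exponential or one of its Taylor polynomials at zero. Then $P(x\cdot y)=\langle\Phi_P(x),\Phi_P(y)\rangle$, where $\Phi_P(x)=(x^{\otimes i}/\sqrt{i!})_i$ runs over the relevant degrees. The derivative of $\Phi_P$ in direction $w$ has squared norm $P'(\|x\|^2)\|w\|^2+P''(\|x\|^2)(x\cdot w)^2$. Hence, on the ball $\|x\|^2\le b$,

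$$\|\Phi_P\|\le\sqrt{P(b)},\qquad \operatorname{Lip}(\Phi_P)\le\sqrt{(1+b)P(b)}. \tag{4}$$

The next lemma bounds the total sensitivity of the softmax, in the sense of Langberg & Schulman (2010).

**Lemma A.2.** *(**Total Sensitivity**) Let $\kappa_1,\dots,\kappa_n\in\mathbb R^d$ have norm at most $\beta$, where $\beta>0$, and put*

$$\omega_j=\max_{\|a\|\le1}\frac{e^{a\cdot\kappa_j}}{\sum_le^{a\cdot\kappa_l}}.$$

*Then $\Lambda:=\sum_j\omega_j\le e^{F_d(\beta)}$.*

*Proof.* Let $a_i$ attain $\omega_i$, and let $p_{ij}$ be the softmax row of $a_i$. Following Minty's (1962) change of variables, set $x_i=(\sqrt\beta\,a_i+\kappa_i/\sqrt\beta)/2$. Then $\|x_i\|^2\le\beta$ and

$$\sqrt{p_{ij}p_{ji}}=\sqrt{\omega_i\omega_j}\,e^{-(a_i-a_j)\cdot(\kappa_i-\kappa_j)/2}\ge\sqrt{\omega_i\omega_j}\,e^{-\|x_i-x_j\|^2/2}.$$

Let $\phi_i$ be the square root of the density of $\mathcal N(x_i,I/4)$, so that $\langle\phi_i,\phi_j\rangle=e^{-\|x_i-x_j\|^2/2}$. By the arithmetic–geometric mean inequality,

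$$\Big\|\sum_i\omega_i\phi_i\Big\|^2\le\sum_{i,j}\sqrt{\omega_ip_{ij}}\sqrt{\omega_jp_{ji}}\le\Lambda.$$

Let $\psi$ be the square root of the density of $\mathcal N\big(0,\frac{1+s}{4(1-s)}I\big)$, where $s$ attains $F_d(\beta)$. A Gaussian integral gives

$$\langle\phi_i,\psi\rangle^2=(1-s^2)^{d/2}e^{-(1-s)\|x_i\|^2}\ge e^{-F_d(\beta)}.$$

Cauchy–Schwarz now yields $\Lambda^2e^{-F_d(\beta)}\le\Lambda$. ∎

### A.2. Compressing One Cache

**Lemma A.3.** *(**Cache Description**) Suppose Assumption 2.1 holds and fix $0<\varepsilon<1/4$. Let $\Delta$ be one of the $\Delta_h$, and put $\Delta'=\Delta+2/L$. Every cache has a random description $S$, in a fixed prefix code, with the following properties.*

*(a) $S$ contains a matrix $A$ that is a deterministic function of the cache. Every query with distance at most $\Delta$ satisfies $q^\top Aq\le\Delta'^2$.*

*(b) For each fixed $(q,z,v_0)$ with $q^\top Aq\le\Delta'^2$, an estimate $\hat y$ of the noiseless output in (2), computed from $S$ and $(q,z,v_0)$, satisfies $\mathbb E\|\hat y-y\|^2\le\eta^2L^{-2\varepsilon+o(1)}$.*

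*(c) For some $\beta_j\ge0$ with $L^{-1}\sum_j\beta_j^2\le d\Delta'^2$, the expected length of $S$ is at most*

$$(d+m)\sum_j\big((\gamma+6\varepsilon)\log L-G(\beta_j)\big)_++L^{1-\varepsilon+o(1)}.$$

*Proof.* **Coordinates** Let $\tau_0=e^{-\sqrt L}/L$. Rounding $\mu$ and $\Sigma+2\tau_0^2I$ to fixed grids gives $\hat\mu$ and a symmetric $A$ with

$$\|\hat\mu-\mu\|\le\tau_0,\qquad\Sigma+\tau_0^2I\preceq A\preceq\Sigma+3\tau_0^2I.$$

Storing them takes $L^{1/2+o(1)}$ nats. Since $\|q\|\le e^{\sqrt L}$, we have $q^\top Aq\le q^\top\Sigma q+3/L^2$, which proves (a).

Set $a=A^{1/2}q/\Delta'$ and $\kappa_j=\Delta'A^{-1/2}(k_j-\hat\mu)$. For the queries in (b),

$$\|a\|\le1,\qquad a\cdot\kappa_j=q\cdot(k_j-\hat\mu),\qquad \frac1L\sum_j\|\kappa_j\|^2\le d\Delta'^2.$$

We will estimate $W=\sum_je^{a\cdot\kappa_j}(1,v_j)$. By Jensen's inequality, its first coordinate $Z$ is at least $Le^{-1/L}$.

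If $(\kappa',v')$ is within $\delta\le1$ of $(\kappa,v)$ in each component, and both values lie in the unit ball, then

$$\|e^{a\cdot\kappa}(1,v)-e^{a\cdot\kappa'}(1,v')\|\le4\delta e^{a\cdot\kappa}. \tag{5}$$

Round each $\kappa_j$ and $v_j$ coordinatewise towards zero, with error at most $L^{-2}$ in norm. By (5), this changes $W$ by at most $4L^{-2}Z$, which is negligible below. We keep the same notation for these *fine* tokens and put $\beta_j=\|\kappa_j\|$. Now $Z\ge L/2$, and each fine token takes $L^{o(1)}$ nats to store.

**Coarse Tokens** At most $L^{1-2\varepsilon+o(1)}$ tokens have $\beta_j\ge\lfloor L^\varepsilon\rfloor$. Store them as fine tokens. Divide the others into classes

$$\mathcal J_b=\{j:b-1\le\beta_j<b\},\qquad1\le b\le\lfloor L^\varepsilon\rfloor,$$

and put $\delta_b=\min\{1,L^{-\gamma-4\varepsilon}e^{G(b)}\}$.

If $\delta_b<1$, take fixed $\delta_b$-nets inside the key ball of radius $b$ and the unit value ball. For each $j\in\mathcal J_b$, store the nearest net points $(\hat\kappa_j,\hat v_j)$. Because $G$ is 1-Lipschitz, the cost per token is at most

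$$(d+m)\log(3b/\delta_b)\le(d+m)\big((\gamma+6\varepsilon)\log L-G(\beta_j)\big).$$

Token positions are not stored, since $W$ does not depend on them. Define the residual

$$R_j=e^{a\cdot\kappa_j}(1,v_j)-e^{a\cdot\hat\kappa_j}(1,\hat v_j).$$

If $\delta_b=1$, store no coarse tokens and put $R_j=e^{a\cdot\kappa_j}(1,v_j)$. In both cases $\|R_j\|\le4\delta_be^{a\cdot\kappa_j}$, and $R_j$ can be computed from $a$ and the fine token.

**Residuals** We estimate $\sum_{j\in\mathcal J_b}R_j$ in one of three ways, according to which term attains $G(b)$.

*Case $G(b)=0$.* Use the estimate zero. Its error is at most $4\delta_bZ$.

*Case $G(b)=\log L-b$.* Write $\Phi=\Phi_{\exp}$ and

$$w_j=\Phi(\kappa_j/\sqrt b)\otimes(1,v_j)-\Phi(\hat\kappa_j/\sqrt b)\otimes(1,\hat v_j),$$

omitting the second term if $\delta_b=1$. By (4), $\|w_j\|\le3\delta_be^{b/2}$. Each coordinate of $R_j$ is the inner product of $w_j$ with $\Phi(\sqrt b\,a)$ tensored with a basis vector, which has norm at most $e^{b/2}$.

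Apply Lemma A.1 with $L^{2\varepsilon}\le2^r<2L^{2\varepsilon}$, store the fine tokens in $J$, and use the estimate $2^r\sum_JR_j$. Its root-mean-square error is at most

$$L^{2\varepsilon+o(1)}\delta_be^b\le L^{2\varepsilon+o(1)}\delta_be^{-G(b)}Z.$$

*Case $G(b)=\frac12(\log L-F_d(b))$.* Let $\omega_j$ be the sensitivities of Lemma A.2 within $\mathcal J_b$. They dominate $p_j=e^{a\cdot\kappa_j}/Z$. Let $\pi_j$ be $\min\{1,L^{1-2\varepsilon}e^{-F_d(b)}\omega_j\}$, rounded up to a multiple of $1/L$. Independently with probability $\pi_j$, store fine token $j$ together with $\pi_j$. The expected number stored is at most $L^{1-2\varepsilon}+1$.

The sum of $R_j/\pi_j$ over the stored tokens is unbiased. Its mean-square error is at most

$$16\delta_b^2Z^2\sum_{\pi_j<1}\frac{p_j^2}{\pi_j}\le16\delta_b^2Z^2L^{2\varepsilon-1}e^{F_d(b)}=16\delta_b^2Z^2L^{2\varepsilon}e^{-2G(b)}.$$

**Totals** In every case, the root-mean-square error of a class is at most $L^{-\gamma-2\varepsilon+o(1)}Z$. Summing over the classes gives an estimate $\hat W$ with root-mean-square error at most $L^{-\gamma-\varepsilon+o(1)}Z$. The stored fine tokens, their weights and the class sizes have total expected length $L^{1-\varepsilon+o(1)}$. This proves (c).

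Finally, substitute $e^{q\cdot\hat\mu}\hat W$ for the two context sums in (2), and project the result onto the unit ball. Return zero if the denominator is not positive. Put $\delta=\|\hat W-W\|/Z$. If $\delta\le1/2$, subtracting the two fractions gives $\|\hat y-y\|\le4\delta$. Otherwise $\|\hat y-y\|\le2\le4\delta$. This proves (b). ∎

### A.3. Upper Bounds

**Proof of Proposition 3.2** Choose $0<\varepsilon<1/4$ with $\gamma+6\varepsilon\le\gamma'$. Let $S$ collect the descriptions of all the caches, generated from $X$ with fresh randomness. By the chain rule,

$$I(X;Y_1,\dots,Y_N\mid U)\le\operatorname{Ent}(S)+\sum_tI(X;Y_t\mid U,S,Y_{<t}).$$

Entropy is at most expected code length. Lemma A.3(c) and Jensen's inequality therefore give

$$\operatorname{Ent}(S)\le L(d+m)\sum_h\varphi\big(d(\Delta_h+2/L)^2\big)+L^{1-\varepsilon+o(1)}.$$

For any law $Q_t$ determined by $(U,S,Y_{<t})$, the $t$-th term of the sum is at most $\mathbb E\,\mathrm{KL}(\mathcal N(y_t,\eta^2I)\,\|\,Q_t)$.

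Call a read *covered* if $q^\top Aq\le\Delta'^2$ for its head. This event is determined by $(U,S,Y_{<t})$, and also by $(U,X,Y_{<t})$. For a covered read, take $Q_t=\mathcal N(\hat y_t,\eta^2I)$. The divergence is $\|y_t-\hat y_t\|^2/(2\eta^2)$. The model never sees $S$, so $(U,Y_{<t})$ is independent of $S$ given $X$. Lemma A.3(b) thus applies even though the query is adaptive, and bounds the expected contribution by $L^{-2\varepsilon+o(1)}$.

For an uncovered read, take $Q_t=\mathcal N(0,(1+\eta^2)I)$. Since $\|y_t\|\le1$, the divergence is at most $\frac m2\log(1+\eta^{-2})$. By Lemma A.3(a), at most $N_{\rm ex}$ reads are uncovered. Summing over $t$ proves the proposition with $c=\varepsilon/2$. ∎

**Upper Bound in Theorem 3.1** For $0<\gamma'<1$, the function $z\mapsto\Psi_{\gamma'}(\sqrt z)$ is concave and non-decreasing, and

$$(\gamma'-(1-x)_+)_+\le\Psi_{\gamma'}(x).$$

For $\gamma'\le1/2$, the inequality follows from $\gamma'(1-x^2)\le1-x$ on $[0,1]$. For $\gamma'>1/2$, it follows from $(x-2(1-\gamma'))^2\ge0$.

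Apply Proposition 3.2 with $\varphi(z)=\log L\cdot\Psi_{\gamma'}(\sqrt z/\log L)$ and $N_{\rm ex}=0$. Since $\Delta_h\ge L^{-o(1)}$, both $2/L$ and $L^{1-c}$ contribute a relative error $o(1)$. Finally, $\Psi_{\gamma'}/\Psi_\gamma\to1$ uniformly on $(0,\infty)$ as $\gamma'\downarrow\gamma$. This proves (3). ∎

**Upper Bound in Theorem 4.1** Put $\beta_*=ds/(1-s^2)$. The minimum defining $F_d(\beta_*)$ is attained at $s$. Hence $F_d(\beta_*)=d/\alpha\sim\log L$, and also $\beta_*^2\sim d\Delta_*^2$. Using the same $s$ at $\beta=x\beta_*$ gives

$$F_d(\beta)\le\frac d\alpha-\frac{ds}{1+s}(1-x).$$

With $\chi=\alpha s/(2(1+s))$, it follows that $G(\beta)\ge(\chi(1-x)_+-o(1))\log L$, uniformly in $x$. For $\gamma<\gamma'<\gamma''<\chi/2$ and large $L$,

$$(\gamma'\log L-G(\beta))_+\le\gamma''\log L\,\min\{1,x^2\}.$$

Apply Proposition 3.2 with $\varphi(z)=\gamma''\log L\min\{1,z/\beta_*^2\}$, and let $\gamma''\downarrow\gamma$. ∎

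**Proof of Corollary 4.2** Choose $\gamma<\gamma'<1/2$ and put $c_1=(1-2\gamma')/d$. For $\beta\ge1$, taking $s=1-1/\beta$ gives $F_d(\beta)\le1+\frac d2\log\beta$. Thus, for large $L$, we have $G(\beta)\ge\gamma'\log L$ whenever $\beta\le L^{c_1}$. Apply Proposition 3.2 with $\varphi(z)=zL^{-2c_1}\log L$. ∎

**Proof of Corollary 5.1** By independence and data processing, the information is at least the sum of the mutual informations between each item and its answer. Fano's inequality gives the first claim. For $B=1$, Fano's and Pinsker's inequalities and convexity give the lower bound $2n(\mathrm{acc}-1/2)^2$. Now apply Corollary 4.2. ∎

### A.4. Construction of an Optimal Head

It suffices to construct one head with distance at most $\Delta$ that uses at most $L(1+d/m)$ reads. Giving different heads independent data then makes their informations add.

**Parameters** Fix a small $\varepsilon>0$. We treat the two theorems together.

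- In the *wide case* (Theorem 3.1), let $x=\Delta\sqrt d/\log L$ and $x_\gamma=\min\{1,2(1-\gamma)\}$. Put $\lambda=\min\{1,\max\{x,x_\gamma\}\}$ and $\beta=\lambda\log L$.
- In the *logarithmic case* (Theorem 4.1), put $\beta=(1+\varepsilon)\beta_*$. Then $F_d(\beta)/d$ is a constant larger than $1/\alpha$. Hence $\beta\ge F_d(\beta)\ge(1+3c_2)\log L$ for some $c_2>0$ and large $L$.

In both cases $\beta=\Theta(\log L)$. Set

$$\rho=(1-\varepsilon)\min\{1,d\Delta^2/\beta^2\},\qquad g=\gamma-(1-\beta/\log L)_+ .$$

We have $g\ge\min\{\gamma,1-\gamma\}$, and we take $\varepsilon$ smaller than this number. We will obtain information at least

$$(1-o(1))\,\rho L(d+m)(g-\varepsilon)\log L. \tag{6}$$

In the wide case, $\rho g=(1-\varepsilon)\Psi_\gamma(x)$. In the logarithmic case, $g=\gamma$ and $\beta^2\sim(1+\varepsilon)^2d\Delta_*^2$. Letting $\varepsilon\downarrow0$ in (6) therefore proves both lower bounds.

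**Blocks** Put

$$\theta=\Big(\frac{\log(md)}{\log L}\Big)^{1/4},\qquad\zeta=\frac\theta{md}.$$

Then $\theta\to0$, $\zeta=L^{-o(1)}$ and $me^{-\theta^2\beta/2}\to0$.

Split $\mathbb R^d$ orthogonally into the span of a unit vector $e_0$, a subspace of dimension $d_0=\lceil16\log m\rceil$, and the span of orthonormal vectors $e_1,\dots,e_{d'}$. Here $d'=d-1-d_0\sim d$. In the middle subspace, choose unit vectors $c_1,\dots,c_m$ with $c_i\cdot c_j\le1/2$ for $i\ne j$. They exist by a union bound, because independent uniform unit vectors in $\mathbb R^D$ have inner product above $t$ with probability at most $e^{-Dt^2/2}$.

Use $n=\lfloor\rho L/m\rfloor=L^{1-o(1)}$ blocks of $m$ tokens. All other tokens have zero key and zero value. Token $j$ of a block carries data $\nu_j\in\mathbb R^m$ and $\xi_j\in\mathbb R^{d'}$. All data coordinates are independent and uniform on the multiples of $L^{\varepsilon-g}$ in $[0,\zeta]$. Together they form $X$, whose entropy is the quantity (6).

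Block $a$ has a fixed orthogonal matrix $O_a$. With $f_1,\dots,f_m$ the standard basis of $\mathbb R^m$, its keys and values are

$$k_j=O_a\Big(\beta e_0+\theta\beta c_j+\theta^{-1}\sum_{r=1}^{d'}\log(1+\xi_{jr})e_r\Big),\qquad v_j=\tfrac12(f_j+\nu_j).$$

The values lie in the unit ball, and the data-dependent part of a key has norm at most $1/\sqrt d$. The block is read with $z=0$ and the $m+d'$ queries

$$O_a(e_0+\theta c_i)\quad(1\le i\le m),\qquad O_a(e_0+\theta e_r)\quad(1\le r\le d').$$

In total there are at most $L(1+d/m)$ reads. Write $u_a=O_ae_0$. For a query of block $a$ and a key of block $a'$,

$$q\cdot k=\beta\,u_a\cdot u_{a'}+O(\theta\beta), \tag{7}$$

uniformly over all data with coordinates in $[0,\zeta]$.

**Choice of Rotations** Draw the $O_a$ independently from Haar measure. The empirical second moment matrix of the $nm$ vectors $O_a(e_0+\theta c_j)$ has expectation $(1+\theta^2)I/d$. Its expected squared Frobenius deviation is at most $4/n=o(d^{-2})$. With probability $1-o(1)$, its operator norm is therefore $(1+o(1))/d$. On this event, for every query and all data,

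$$\bar d_A^2\le\frac1L\sum_j(q\cdot k_j)^2\le(1+o(1))\frac{\rho\beta^2}d\le\Delta^2.$$

In the wide case, a union bound gives, with probability $1-o(1)$,

$$\max_{a\ne a'}|u_a\cdot u_{a'}|\le\sqrt{6\log L/d}=o(1). \tag{8}$$

In the logarithmic case, the density of $u_a\cdot u_{a'}$ at $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Since $F_{d-3}\ge(1-3/d)F_d$,

$$\mathbb E\sum_{a'\ne a}e^{\beta(u_a\cdot u_{a'}-1)}\le2\sqrt d\,Le^{-F_{d-3}(\beta)}\le L^{-2c_2}.$$

By Markov's inequality, with probability $1-o(1)$ all but $o(n)$ blocks satisfy

$$\sum_{a'\ne a}e^{\beta u_a\cdot u_{a'}}\le L^{-c_2}e^\beta. \tag{9}$$

Discard the other blocks and replace their tokens by zeros. This preserves the distance bound and the entropy (6). Fix rotations with these properties.

**Inverting the Blocks** Let $\mathsf N(X)$ list the numerators $\sum_je^{q\cdot k_j}v_j$ of all the reads. Let $\mathsf D(X)$ list the same sums, each restricted to the query's own block. For the two kinds of query, the entries of $\mathsf D$ are

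$$\tfrac12e^\beta\sum_je^{\theta^2\beta\,c_i\cdot c_j}(f_j+\nu_j),\qquad\tfrac12e^\beta\sum_j(1+\xi_{jr})(f_j+\nu_j).$$

For two contexts, put $E=e^{-\beta}\|\mathsf D(X)-\mathsf D(X')\|_\infty$. The first family is diagonally dominant, so $\|\nu-\nu'\|_\infty\le4E$. The second gives

$$(1-m\zeta)\|\xi-\xi'\|_\infty\le2E+2m\|\nu-\nu'\|_\infty.$$

Therefore

$$\|X-X'\|_\infty\le20m\,e^{-\beta}\|\mathsf D(X)-\mathsf D(X')\|_\infty. \tag{10}$$

### A.5. Counting the Contexts Consistent with the Outputs

Let $\hat Z$ list the logarithms of all the softmax denominators, rounded to within $L^{-2}$. Every logit is $O(\log L)$, so

$$\operatorname{Ent}(\hat Z)=O\big(n(m+d')\log L\big)=o(\operatorname{Ent}(X)),$$

where we used $m\to\infty$.

By (7)–(9), every denominator is at most $L^{o(1)}\max\{L,e^\beta\}$. With probability $1-o(1)$, every noise coordinate is at most $\eta\log L$ in absolute value. On that event, the outputs and $\hat Z$ determine $\mathsf N(X)$, in sup norm, to within a deterministic tolerance

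$$\tau=e^\beta L^{-g+o(1)}.$$

Let $\mathcal F$ be the set of contexts whose numerators lie within $\tau$ of this estimate. Conditioning on whether the noise event holds gives

$$I(X;Y)\ge(1-o(1))\operatorname{Ent}(X)-\operatorname{Ent}(\hat Z)-\log2-\log\max|\mathcal F|.$$

Since $\operatorname{Ent}(X)\ge L^{1-o(1)}$, it remains to show that $\log|\mathcal F|\le L^{1-c}$ for some $c>0$.

**Logarithmic Case** Each key and value is an $L^{o(1)}$-Lipschitz function of its own data. By (7) and (9), the map $\mathsf N-\mathsf D$ is Lipschitz in sup norm with constant $L^{-c_2+o(1)}e^\beta$. For $X,X'\in\mathcal F$, inequality (10) gives

$$\|X-X'\|_\infty\le L^{-g+o(1)}+L^{-c_2+o(1)}\|X-X'\|_\infty.$$

Their distance is thus below the grid spacing $L^{\varepsilon-g}$, and $|\mathcal F|\le1$.

**Wide Case** By (7) and (8), the logits between different blocks have absolute value at most $\psi\log L$, for some sequence $\psi\to0$. Let $P$ be the Taylor polynomial of the exponential of degree

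$$D=\Big\lceil\frac{\log L}{\sqrt{\log(1/\psi)}}\Big\rceil=o(\log L).$$

On these logits its error is at most $L^\psi(e\psi\log L/D)^D\le L^{-2}$.

For $b\ge0$ and $0<t\le1$ we have $P(b)\le t^{-D}e^{tb}$. Taking $t=D/\log L$ shows that $P(2\beta)=L^{o(1)}$. The vectors $\sqrt\beta\,q$ and $k_j/\sqrt\beta$ lie in the ball of squared radius $2\beta$. By (4), both the norm and the Lipschitz constant of $\Phi_P$ on this ball are at most $L^{o(1)}$.

Let $\mathsf T(X)$ list the sums $\sum_jP(q\cdot k_j)v_j$ over all tokens, and let $\mathsf T_0(X)$ list their own-block parts. In sup norm,

$$\mathsf N=\mathsf D+\mathsf T-\mathsf T_0+O(L^{-1}).$$

The map $\mathsf T_0$ is $L^{o(1)}$-Lipschitz. Since $e^\beta=L^\lambda\ge L^{x_\gamma}$, its contribution can be absorbed into the left side of (10). For $X,X'\in\mathcal F$ we obtain

$$\|X-X'\|_\infty\le L^{-g+o(1)}+L^{-\lambda+o(1)}\|\mathsf T(X)-\mathsf T(X')\|_\infty. \tag{11}$$

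We now partition $\mathcal F$ repeatedly. Consider a cell of diameter at most $\delta$, and fix a point $X^0$ in it, with keys and values $k_j^0,v_j^0$. For each $X$ in the cell, the vectors

$$w_j=\Phi_P(k_j/\sqrt\beta)\otimes v_j-\Phi_P(k_j^0/\sqrt\beta)\otimes v_j^0$$

have norm at most $L^{o(1)}\delta$. Each of the $L^{1+o(1)}$ coordinates of $\mathsf T(X)-\mathsf T(X^0)$ is the inner product of $\sum_jw_j$ with a vector of norm at most $L^{o(1)}$.

Apply Lemma A.1 with $L^{\lambda/2}\le2^r<2L^{\lambda/2}$. Use its exponential bound with a union bound over the coordinates, and Markov's inequality for $|J|$. This gives a set $J$ with $|J|\le4L^{1-\lambda/2}$ such that replacing $\sum_jw_j$ by $2^r\sum_Jw_j$ changes every coordinate by at most $L^{\lambda/2+o(1)}\delta$.

Label $X$ by one such set $J$ and by its data on $J$. There are at most $\exp(L^{1-\lambda/2+o(1)})$ labels. Given $X^0$, the label determines $\mathsf T(X)$ to within $L^{\lambda/2+o(1)}\delta$. By (11), the points of the cell that share a label form a set of diameter at most

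$$L^{-g+o(1)}+L^{-\lambda/2+o(1)}\delta.$$

Start from the single cell $\mathcal F$, whose diameter is at most one, and repeat this refinement $\lceil3/x_\gamma\rceil$ times. Every resulting cell has diameter at most $L^{-g+o(1)}<L^{\varepsilon-g}$, so it contains at most one context. Hence

$$\log|\mathcal F|\le L^{1-x_\gamma/2+o(1)}.$$

This establishes (6) in both cases and completes the proofs of Theorems 3.1 and 4.1. ∎
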